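# Optimality Certificate for Multi-Carrier Spectrum Management Beyond Convex Rate Regions

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider weighted sum rate maximization under a total power constraint in a multi-carrier interference channel with $N$ users, where interference is treated as noise. Tsiaflakis et al. showed that this problem is solvable in polynomial time when a certain matrix $C$, built from the channel, has no negative entry. Their condition forces the rate region to be convex, which limits the signal-to-noise ratio to about the inverse square of the crosstalk coefficient. This paper shows that $C$ may have negative entries, provided that the users are numerous and comparable on each tone and that the interference-to-noise ratio stays below an explicit bound. This bound is exponential in $N$. The result contains the earlier theorem, holds for any number of tones, and covers synchronous and asynchronous channels with nonconvex rate regions. For the general interference model, the leading constant in the exponent is asymptotically optimal unless P = NP.**

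## I. Introduction

Lines that share a Digital Subscriber Line (DSL) cable disturb each other through crosstalk. Dynamic Spectrum Management (DSM) counters this by choosing their transmit spectra jointly. When crosstalk is treated as noise, the natural objective is a weighted sum of data rates, and maximizing it is NP-hard in general [2].

Practical algorithms therefore give up either speed or a guarantee. Optimal spectrum balancing [3] takes time exponential in the number of users, and its duality gap is guaranteed to vanish only in the limit of many tones [4]. Its decomposition over tones also fails for asynchronous transmission [5]. Fast methods such as SCALE [6] reach only a stationary point.

Tsiaflakis, Tan, Yi, Chiang and Moonen [1] found a condition under which both are available. If a matrix $C$ determined by the channel, the noise and the power budget is nonnegative, the problem becomes a geometric program. This condition was later carried over to other linear power constraints [7], [8]. More recently, Cavalcante, Piotrowski and Stańczak [9] derived convexity of the rate region from inverse Z-matrices, and Kuroda and Cavalcante [10] gave a globally convergent algorithm under a convexity assumption. Other tractable cases need a concave objective [11] or a flat, exactly symmetric network [12].

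Under a total power constraint, the conditions of [1], [7]–[10] all make the rate region convex. This is a severe restriction. Two lines with mutual crosstalk coefficient $f$ destroy convexity once the full-power signal-to-noise ratio exceeds about $1/f^2$, however many other lines are present.

In this paper we give a certificate that passes this barrier. We measure the negativity of $C$ by a number $\beta\ge1$, where $\beta=1$ is the condition of [1]. For $\beta>1$ we need the entries of $C$ to be comparable within each pair of tones, up to a factor $\kappa$, and we need $N>9\beta\mu\kappa^3$, where $\mu$ is the largest ratio of weights. Theorem 1 then gives polynomial time solvability for interference-to-noise ratios up to
$$\Big(\tfrac{2\beta-1}{2\beta-2}\Big)^{(1-o(1))N/(\mu\kappa^2)}\qquad(N\to\infty\text{ with }\beta,\kappa,\mu\text{ fixed}).$$
Theorem 2 obtains $\beta$ and $\kappa$ from the crosstalk and noise of a weakly coupled bundle. Theorem 3 shows that the problem is NP-hard if the factor $1-o(1)$ is replaced by $1$.

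We use the change of variables of [1] and the spectral radius description of the rate region [13], [7]. For nonnegative $C$, optimality follows from Jensen's inequality applied to each row, as in the Friedland–Karlin inequality [14]. The new step is that this inequality, although false for a single row with negative entries, survives when the rows of one tone are added. The sum is a data processing inequality for a "channel" with negative entries. Our comparison with a symmetric channel is similar in spirit to [15].

We write $\preceq$ and $\succeq$ for entrywise inequalities, $\mathbf 1$ for the all-ones vector, $J$ for the $N\times N$ all-ones matrix and $\rho(\cdot)$ for the spectral radius. Rates are in nats.

## II. System Model

There are $N$ users and $K$ tones. An index $l=(n,k)$ denotes user $n$ on tone $k$, and $L=NK$. We write $s_l$ or $s_k^n$ for the transmit power, and similarly for other vectors. An $L\times L$ matrix $X$ consists of $N\times N$ blocks $X_{kp}$, one for each pair of tones.

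Let $F_{lj}\ge0$ be the interference gain from $j$ into $l$, and let $v_l>0$ be the noise power. Both are divided by the direct gain of $l$ and multiplied by the SNR gap. The loading of $l$ is
$$r_l(s)=\ln\Big(1+\frac{s_l}{(Fs)_l+v_l}\Big).\tag{1}$$
This is the general model of [1]. Transmission is synchronous if $F$ is block diagonal. In the asynchronous case, the other blocks describe intercarrier interference.

## III. Spectrum Management Problem

Given weights $w_l>0$ and a budget $P>0$, the problem is
$$\max\ \sum_l w_l\,r_l(s)\quad\text{s.t.}\quad \mathbf 1^Ts\le P,\quad s\succeq0.\tag{2}$$
Scaling $s$ up lowers no rate, so we may assume $\mathbf 1^Ts=P$. A *stationary point* is a KKT point on this simplex. Following [1], put
$$A=F+v\mathbf 1^T/P,\qquad B=I+A,\qquad C=I-B^{-1},$$
where $B$ is assumed to be nonsingular. Then $A$ is positive and $A=CB=BC$.

For $r\succeq0$ let $\Gamma=\operatorname{diag}(e^{r_l}-1)$ and $\psi(r)=\rho(\Gamma A)$. The rate region is
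$$\mathcal R=\{r\succeq0:\psi(r)\le1\}.$$
We call $r$ a *boundary point* if $\psi(r)=1$. At a boundary point, choose nonzero $s,q\succeq0$ with $s=\Gamma As$ and $q=\Gamma A^Tq$. Define the positive vectors
$$z=As,\quad y=Bs,\quad a=A^Tq,\quad b=B^Tq,\quad \omega_l=b_lz_l.$$
They satisfy
$$z=Cy,\qquad a=C^Tb,\qquad y_l/z_l=b_l/a_l=e^{r_l},\qquad\omega_l=a_ly_l.\tag{3}$$
The next lemma collects standard facts.

*Lemma 1:* The rate vectors with $\mathbf 1^Ts=P$ are exactly the boundary points, so (2) amounts to maximizing $w^Tr$ over $\mathcal R$. At a boundary point, $\nabla\psi$ is a positive multiple of $\omega$. At a stationary point, $q$ can be chosen so that
$$\omega\succeq w,\qquad \omega_l=w_l\ \text{ whenever }r_l>0.\tag{4}$$

*Proof:* If $\mathbf 1^Ts=P$, then $Fs+v=As$, and (1) reads $s=\Gamma As$. The positive vector $As$ is then fixed by $A\Gamma$, so $\psi=1$. Conversely, a scaled Perron vector of $\Gamma A$ attains any boundary point. Every point of $\mathcal R$ can be raised to a boundary point by adding a multiple of $\mathbf 1$.

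The nonzero eigenvalues of $\Gamma A$ are those of a positive principal submatrix, so the Perron root is simple. Its right and left eigenvectors are $s$ and $a$, which gives $\partial\psi/\partial r_l=\omega_l/a^Ts$.

Finally, $\Phi(s)=\sum_lw_l\ln(y_l/z_l)$ is scale invariant. At a stationary point we therefore have $\nabla\Phi\preceq0$, with equality where $s_l>0$. Put $q_l=w_l(1/z_l-1/y_l)$ and $a=A^Tq$. Then $\partial_l\Phi=w_l/y_l-a_l$. This gives (4), and also $q_l=(e^{r_l}-1)w_l/y_l=(e^{r_l}-1)a_l$. ∎

## IV. Optimality Certificate Beyond Convex Rate Regions

### A. Polynomial time spectrum management

*Definition 1:* Let $\beta\ge1$ and $\kappa\in[1,\infty]$. A matrix $X$ is *$(\beta,\kappa)$-positive* if, for all tones $k,p$, there are a level $g_{kp}\ge0$ and a doubly stochastic matrix $D_{kp}$ such that
$$g_{kp}(J-\beta D_{kp})\preceq X_{kp}\preceq\kappa g_{kp}J.\tag{5}$$
The upper bound is omitted if $\kappa=\infty$.

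Thus the entries of a block may fall below its level, and may be negative, by a total of $\beta$ levels in each row and column. For given $\beta$ and $\kappa$, (5) is a linear program in $g_{kp}$ and $g_{kp}D_{kp}$. A matrix is $(1,\infty)$-positive exactly when it is nonnegative. Define
$$\mu=\frac{\max_l w_l}{\min_l w_l},\qquad \tau=\max_{k,n,m,j}\frac{A_{(m,k),j}}{A_{(n,k),j}},\qquad\delta=\frac{\beta\mu\kappa^3}{N}.$$
The number $\tau$ plays the role of the interference-to-noise ratio at full power. For synchronous identical lines with crosstalk $f$ and noise $v$, it equals $1+fP/v$.

*Theorem 1:* Let $B$ be nonsingular and let $C$ be $(\beta,\kappa)$-positive. Suppose that either $(\beta,\kappa)=(1,\infty)$, or $\beta>1$, $\kappa<\infty$ and
$$\ln(1+2\tau)\ \le\ \big(1-3\sqrt\delta\,\big)\,\frac{N}{\mu\kappa^2}\,\ln\frac{2\beta-1}{2\beta-2}.\tag{6}$$
Then the following hold.

1. Given rational data, including $\beta$ and $\kappa$, a feasible point of (2) whose value is within $\varepsilon$ of the global optimum can be computed in time polynomial in the input length and $\log(1/\varepsilon)$.
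2. Every stationary point with $|r_k^n-r_k^m|\le\ln(4\mu\kappa^2)$ for all $k,n,m$ is globally optimal, and such a point exists.

The case $(\beta,\kappa)=(1,\infty)$ is the theorem of [1]. Part 2 certifies the output of any local method by inspection of its loadings.

The proof starts from an identity. Let $r$ and $r'$ be boundary points, with primes marking the vectors of $r'$. By (3), $\omega_j=\sum_lb_lC_{lj}y_j$, and so
$$\omega^T(r-r')=\sum_k\Delta_k,\qquad
\Delta_k=\sum_{l\text{ on tone }k}b_l\Big[z_l\ln\frac{z'_l}{z_l}-\sum_jC_{lj}y_j\ln\frac{y'_j}{y_j}\Big].\tag{7}$$
If $C\succeq0$, every bracket is nonnegative by Jensen's inequality.

In Lemmas 2–5 we assume the second alternative of Theorem 1. Then (6) forces $\delta<1/9$. Put
$$\theta=\tfrac76\delta,\qquad\sigma=\frac{\mu\kappa}{N(1-\theta)}.$$
Since $\theta<7/54<1/7$, we have
$$\beta\sigma\le\frac{\delta}{1-\theta}\le\theta.\tag{8}$$

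For a positive vector $y$, let $\operatorname{sh}(y)=\max_{n,k}\,y_k^n/\sum_my_k^m$ be the largest share of one user on one tone. Fix a tone $k$. For $j=(m,p)$ write $g_j=g_{kp}$, $D_{nj}=[D_{kp}]_{nm}$ and $C_{nj}=C_{(n,k),j}$. Put
$$Z(y)=\sum_jg_jy_j,\qquad\pi_n(y)=\frac{1}{Z(y)}\sum_jD_{nj}g_jy_j.$$
At a boundary point $Z(y)>0$, because $0<z_k^n\le\kappa Z(y)$. As each $D_{kp}$ is doubly stochastic, $\pi(y)$ is a positive probability vector with $\pi_n(y)\le\operatorname{sh}(y)$. By (5),
$$(1-\beta\pi_n(y))Z(y)\le z_k^n\le\kappa Z(y),\qquad\sum_nz_k^n\ge(N-\beta)Z(y).\tag{9}$$
The matrix $C^T$ is also $(\beta,\kappa)$-positive, so the same bounds relate $a$ to $b$.

*Lemma 2:* We have $\Delta_k\ge0$ for every tone $k$ in each of the following cases:

- (a) $\operatorname{sh}(b)$, $\operatorname{sh}(y)$ and $\operatorname{sh}(y')$ are at most $1/(2\beta)$;
- (b) $\operatorname{sh}(b)$ and $\operatorname{sh}(y)$ are at most $\sigma$, and $r'$ is an arbitrary boundary point.

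*Proof:* We drop the index $k$. The sign of $\Delta_k$ is unchanged by rescaling $q$, $s$ and $s'$, so assume $\sum_nb_n=Z(y)=Z(y')=1$. Put $\pi=\pi(y)$, $x=\pi(y')$ and $u_j=y_j'/y_j$. In both cases $\beta b_n\le1/2$ and $\beta\pi_n\le1/2$.

*Step 1: reduction to $N$ variables.* By (5), $C_{nj}=g_j(1-\beta D_{nj})+E_{nj}$ with $E_{nj}\ge0$. Hence
$$z_n=1-\beta\pi_n+\sum_jE_{nj}y_j,\qquad z_n'=1-\beta x_n+\sum_jE_{nj}y_j'.$$
Let $T_n=z_n\ln(z_n'/z_n)-\sum_jE_{nj}y_j\ln u_j$. Since $\sum_nb_n(1-\beta D_{nj})=\sum_n(1-\beta b_n)D_{nj}$, Jensen's inequality gives
$$\Delta_k=\sum_n\Big[b_nT_n-(1-\beta b_n)\sum_jD_{nj}g_jy_j\ln u_j\Big]\ge\sum_n\Big[b_nT_n-(1-\beta b_n)\pi_n\ln\frac{x_n}{\pi_n}\Big].\tag{10}$$
Now apply Jensen's inequality with the weights $E_{nj}y_j$ and $1-\beta\pi_n$, which sum to $z_n$. For every $h>0$ this gives
$$T_n\ge(1-\beta\pi_n)\ln\frac{h}{1-\beta\pi_n}-z_n\ln\frac{z_n'+h-(1-\beta x_n)}{z_n'}.\tag{11}$$
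Define
$$U_n(t)=(1-\beta\pi_n)\ln\frac{1-\beta t}{1-\beta\pi_n}\quad\text{for }t<1/\beta,$$
and $U_n(t)=-\infty$ otherwise. Taking $h=1-\beta x_n$, when this is positive, shows that $T_n\ge U_n(x_n)$.

*Step 2: no dominant user.* The function
$$\phi_n(t)=b_nU_n(t)-(1-\beta b_n)\pi_n\ln(t/\pi_n)+t-\pi_n$$
vanishes at $\pi_n$, and
$$\phi_n'(t)=(t-\pi_n)\,\frac{1-\beta(b_n+t)}{t(1-\beta t)}.$$
Since $b_n+\pi_n\le1/\beta$, it follows that $\phi_n(t)\ge0$ whenever $b_n+t\le1/\beta$. Summing over $n$, every positive probability vector $\xi$ with $b_n+\xi_n\le1/\beta$ for all $n$ satisfies
$$\sum_n\Big[b_nU_n(\xi_n)-(1-\beta b_n)\pi_n\ln\frac{\xi_n}{\pi_n}\Big]\ge0.\tag{12}$$
Taking $\xi=x$ proves (a).

*Step 3: the noise floor.* We turn to (b). Since $z'=As'$, we have $z'_m\le\tau z'_n$ for all $m,n$. With (9) this yields $z_n'\ge(N-\beta)/(N\tau)\ge1/(2\tau)$. Taking $h=1-\beta\pi_n$ in (11) and using $z_n\le\kappa$, we obtain
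$$T_n\ge V(x_n),\qquad V(t)=-\kappa\ln(1+2\tau\beta t).$$
The function $W_n=\max(U_n,V)$ is continuous, bounded and nonincreasing on $[0,1]$, and $W_n(\pi_n)=0$. By (10), $\Delta_k\ge\Theta(x)$, where
$$\Theta(\xi)=\sum_n\Big[b_nW_n(\xi_n)-(1-\beta b_n)\pi_n\ln\frac{\xi_n}{\pi_n}\Big].$$
This function tends to $+\infty$ at the boundary of the probability simplex, so it has a minimizer $\xi$ in the interior. If $\xi_n\le(1-\theta)/\beta$ for all $n$, then (8) and (12) give $\Theta(\xi)\ge0$, and we are done.

*Step 4: a minimizer has no dominant user.* Suppose that $t=\xi_n>(1-\theta)/\beta$ for some $n$. By (8),
$$\frac{\pi_n}{t}\le\frac\sigma t<\frac{\theta}{1-\theta}\le\Big(\frac76\Big)^2\delta<0.152.\tag{13}$$
Form $\tilde\xi$ by replacing $\xi_n$ with $\pi_n$ and multiplying all other entries by $(1-\pi_n)/(1-t)>1$. Since the $W_m$ are nonincreasing and $1-\beta b_m\ge1-\theta$,
$$\Theta(\xi)-\Theta(\tilde\xi)\ge b_nW_n(t)-\pi_n\ln\frac t{\pi_n}+(1-\theta)(1-\pi_n)\ln\frac{1-\pi_n}{1-t}.$$
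Put $\ell=-\ln(1-t)\ge t$. The last term is at least $(1-2\theta)\ell-\pi_n$, because $\pi_n\le\theta$ and $(1-\pi_n)\ln(1-\pi_n)\ge-\pi_n$. For $c>0$ we have $c\ln(e/c)\le2\sqrt{c/e}$. With $c=\pi_n/t$ and (13), this gives
$$\pi_n+\pi_n\ln(t/\pi_n)\le1.42\sqrt\delta\,\ell.$$
Also $2\theta<0.78\sqrt\delta$. Therefore
$$\Theta(\xi)-\Theta(\tilde\xi)>b_nW_n(t)+(1-2.2\sqrt\delta)\,\ell.\tag{14}$$
We show that the right side is nonnegative. Let $t_1=1/(2\beta-1)$.

If $t\le t_1$, then $1-\beta t\ge(1-t)/2$, so $U_n(t)\ge\ln(1-\beta t)\ge-\ell-\ln2$. By (13) and $\sigma<0.13$,
$$-b_nW_n(t)\le\Big(\sigma+\frac\sigma t\ln2\Big)\ell<0.24\,\ell<(1-2.2\sqrt\delta)\,\ell.$$

If $t>t_1$, we use that $-V$ is concave, that $-\ln(1-t)$ is convex, and that both vanish at $0$. Their ratio is therefore nonincreasing. Since $\beta t_1\le1$, condition (6) gives
$$-b_nW_n(t)\le\sigma\,\frac{\kappa\ln(1+2\tau)}{-\ln(1-t_1)}\,\ell\le\frac{1-3\sqrt\delta}{1-\theta}\,\ell\le(1-2.2\sqrt\delta)\,\ell.$$

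In both cases (14) contradicts the minimality of $\xi$. ∎

Fix $\lambda=\ln(c\mu\kappa^2)$ with $2\le c\le4$. Define the *balanced* loadings and the balanced part of the rate region by
$$\mathcal K=\{r\succeq0:\ r_k^n-r_k^m\le\lambda\ \text{ for all }k,n,m\},\qquad\mathcal R_\lambda=\mathcal R\cap\mathcal K.$$

*Lemma 3:* Let $r\in\mathcal K$ be a boundary point and put $\varsigma=\max(\operatorname{sh}(y),\operatorname{sh}(b))$. Then $\beta\varsigma<c/8\le1/2$. On each tone, the entries of $z$ differ by a factor of at most $\kappa/(1-\beta\varsigma)$, and so do those of $a$.

*Proof:* By (3) and (9), $\operatorname{sh}(y)\le e^\lambda\operatorname{sh}(z)\le e^\lambda\kappa/(N-\beta)$. The same bound holds for $b$. Since $\beta/N\le\delta$, we get $\beta\varsigma\le c\delta/(1-\delta)<c/8$. The last claim follows from (9). ∎

*Lemma 4:* The set $\mathcal R_\lambda$ is convex.

*Proof:* Let $\bar r\in\mathcal K\setminus\mathcal R$. Some multiple $r=t\bar r$ with $0<t<1$ is a boundary point in $\mathcal K$. Let $\omega$ be its vector. Any point of $\mathcal R_\lambda$ can be raised along $\mathbf 1$ to a boundary point $r'\in\mathcal K$. By Lemma 3, Lemma 2(a) and (7),
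$$\omega^Tr'\le\omega^Tr<\omega^T\bar r.$$
So $\bar r$ lies outside the convex hull of $\mathcal R_\lambda$. Since $\mathcal K$ is convex, the claim follows. ∎

*Lemma 5:* A boundary point $r\in\mathcal K$ that satisfies (4) maximizes $w^Tr$ over all of $\mathcal R$.

*Proof:* By (3) and (4), $y_l=\max(z_l,w_l/a_l)$ and $b_l=\max(a_l,w_l/z_l)$. By Lemma 3, the entries of $y$ on one tone differ by a factor of at most $\mu\kappa/(1-\beta\varsigma)$, and so do those of $b$. Hence
$$\varsigma\le\frac{\mu\kappa}{N(1-\beta\varsigma)}.$$
With (8) this gives $\beta\varsigma(1-\beta\varsigma)\le\delta\le\theta(1-\theta)$. Both $\beta\varsigma$ and $\theta$ are below $1/2$, so $\beta\varsigma\le\theta$, and therefore $\varsigma\le\sigma$. Lemma 2(b) and (7) now give, for every boundary point $r'$,
$$w^Tr'\le\omega^Tr'\le\omega^Tr=w^Tr.\qquad∎$$

*Proof of Theorem 1:* If $C\succeq0$, take $\lambda=\infty$. All $\Delta_k$ are then nonnegative, so the conclusions of Lemmas 4 and 5 hold with $\mathcal R_\lambda=\mathcal R$. In both cases, Lemmas 1 and 5 (with $c=4$) give the first claim of part 2.

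Next let $r$ maximize $w^Tr$ over $\mathcal R_\lambda$. It is a boundary point, since otherwise a multiple of $\mathbf 1$ could be added. Suppose that $r_l>0$ and $w_j/\omega_j>w_l/\omega_l$. Choose $\chi$ with $w_l/w_j<\chi<\omega_l/\omega_j$, lower $r_l$ by a small amount, and raise $r_j$ by $\chi$ times that amount. By Lemma 1, this decreases $\psi$ and increases $w^Tr$. The move must therefore leave $\mathcal K$.

Assume that some constraint $r_l-r_j\le\lambda$ is tight. Then $l$ and $j$ have the largest and the smallest loading on their tone, and the move stays in $\mathcal K$. However, (3) and Lemma 3 give
$$\frac{\omega_l}{\omega_j}=e^\lambda\,\frac{a_lz_l}{a_jz_j}>c\Big(1-\frac c8\Big)^2\mu\ge\mu\ge\frac{w_l}{w_j},$$
which is a contradiction.

So no such constraint is tight, and every small move stays in $\mathcal K$. Consequently $w_l/\omega_l$ is maximal at every $l$ with $r_l>0$. After rescaling $q$, this is (4). By Lemma 5, $r$ is a global optimum, which completes part 2.

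We have shown that (2) is equivalent to
$$\max\ \{w^Tr:\ r\in\mathcal R_\lambda\},\tag{15}$$
which is a convex problem by Lemma 4. Section IV-C solves it in polynomial time, and this gives part 1. ∎

### B. Optimality Analysis

We first record how far convexity can reach. Let $l\ne j$ and $F_{ll}=F_{jj}=0$. Giving all power to $l$ attains $r_l=\ln(1+P/v_l)$, and similarly for $j$. If $\mathcal R$ is convex, it contains the midpoint of these two rate vectors. Since $\psi\le1$ there,
$$\big(\sqrt{1+P/v_l}-1\big)\big(\sqrt{1+P/v_j}-1\big)F_{lj}F_{jl}\le1.\tag{16}$$
The condition $C\succeq0$ makes $\mathcal R$ convex, so it implies (16).

In contrast, weak coupling gives values of $\beta$ and $\kappa$ that do not depend on $P$. Explicit channel conditions for many users and tones were left open in [1].

*Theorem 2:* Let $F$ be $(\beta_0,\kappa_0)$-positive with $\kappa_0<\infty$ and levels $G=[g_{kp}]$. Let $v_k^n\le\kappa_0v_k^m$ for all $k,n,m$. Suppose that, for some $\alpha<1/(2\kappa_0)$,
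$$N\kappa_0G^2\preceq\alpha G,\qquad Fv\preceq\alpha v,\qquad F^T\mathbf 1\preceq\alpha\mathbf 1.$$
Put $\zeta=1-2\alpha\kappa_0$. Then, for every $P>0$, the matrix $B$ is nonsingular, $C$ is $(\beta_0/\zeta,\kappa_0/\zeta)$-positive, and $\tau\le\kappa_0+P\max F_{lj}/\min v_l$.

*Proof:* Let $\bar F=\kappa_0G\otimes J$. Then $F^i\preceq\alpha^{i-1}\bar F$ for $i\ge1$. Hence $C_0=F(I+F)^{-1}=F-F^2+\cdots$ satisfies
$$F-\frac{\alpha}{1-\alpha^2}\bar F\preceq C_0\preceq\frac{1}{1-\alpha^2}\bar F.$$
Take the levels $\zeta'g_{kp}$, where $\zeta'=1-\alpha\kappa_0/(1-\alpha^2)$. Since $(1-\alpha^2)\zeta'\ge\zeta$, the matrix $C_0$ is $(\beta_0/\zeta,\kappa_0/\zeta)$-positive.

The vector $\tilde v=(I+F)^{-1}v=\sum_{i\ge0}F^{2i}(v-Fv)=v-F\tilde v$ lies between $(1-\alpha)v$ and $v$. Likewise, $\tilde e=(I+F^T)^{-1}\mathbf 1$ lies between $(1-\alpha)\mathbf 1$ and $\mathbf 1$. By the Sherman–Morrison formula, $B$ is nonsingular and
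$$C=C_0+\frac{\tilde v\tilde e^T}{P+\mathbf 1^T\tilde v}.\tag{17}$$
Each block of the last term is positive, with entries within a factor $\kappa_0/(1-\alpha)^2\le\kappa_0/\zeta$ of each other. Adding its smallest entry to the level preserves (5). The bound on $\tau$ follows from $A_{lj}\ge v_l/P$. ∎

Two cases of Theorem 2 have $\beta_0=1$ and $D_{kp}=I$, for every $K$. Both require $\alpha<1/(2\kappa_0)$.

- *Synchronous transmission.* On tone $k$, the crosstalk between different users lies in $[f_k,\kappa_0f_k]$, and the noise varies by at most a factor $\kappa_0$. Then $\alpha=N\kappa_0^2\max_kf_k$ works. The variation from tone to tone is otherwise unrestricted.
- *Asynchronous transmission.* The crosstalk between different users lies in $[g_{kp},\kappa_0g_{kp}]$, where $g_{kp}=f(1+|k-p|)^{-2}$. Users do not disturb themselves, and all noise values are within a factor $\kappa_0$. From $(ij)^{-2}\le2(i^{-2}+j^{-2})(i+j)^{-2}$ and $\sum_{m\in\mathbb Z}(1+|m|)^{-2}<2.3$ we get $G^2\preceq10fG$. So $\alpha=10N\kappa_0^2f$ works.

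For fixed $\kappa_0$, $\mu$ and $\alpha$, and large $N$, condition (6) thus admits values of $P/\min v_l$ that are exponential in $N$.

The factor $1-3\sqrt\delta$ in (6) tends to $1$ as $N$ grows. The next result shows that it cannot be removed. As in [2], the reduction is from maximum independent set. It uses the general model (1), including interference between different tones of one user.

*Theorem 3:* Fix $N\ge2$. Consider the instances with unit weights for which $C$ is $(\beta,1)$-positive, $\beta>1$, and
$$\ln(1+2\tau)\le N\ln\frac{2\beta-1}{2\beta-2}.\tag{18}$$
On these instances it is NP-hard to approximate the optimal value of (2) within an additive error of $1$.

*Proof:* Take a graph on $K$ vertices with adjacency matrix $M$ and independence number $K_0$. Let $t=10L^2$, $f=4^{-t}$, $\nu=f^{N+1/2}$, $P=1$ and $v=\nu\mathbf 1$. Different users on one tone have crosstalk $f$. Any two indices on adjacent tones have crosstalk $f^N$, and all other entries of $F$ vanish. Then
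$$A=H\otimes J-fI,\qquad H=fI+E,\qquad E=f^NM+\nu\mathbf 1\mathbf 1^T.$$

We first verify the hypotheses. The entries of $E$ lie in $[\nu,2f^N]$, and $4K\sqrt f\le1$. Hence $E^2\preceq fE$ and $H^2\preceq3fH$. So $\tilde H=NH/(1-f)$ satisfies $\tilde H^2\preceq4Nf\tilde H$, and
$$\tilde H(I+\tilde H)^{-1}=\sum_{i\ge0}\tilde H^{2i}(\tilde H-\tilde H^2)\succeq(1-4Nf)\tilde H.$$
Direct inversion of $B$ gives
$$C=G\otimes J-\frac f{1-f}I,\qquad G=\frac{\tilde H(I+\tilde H)^{-1}}{N(1-f)}\succeq0.$$
Since $G_{kk}\ge(1-4Nf)f/(1-f)$, the matrix $C$ is $(\beta,1)$-positive with $\beta=1/(1-4Nf)$. Moreover $\tau=1+f^{1/2-N}$ and $(2\beta-1)/(2\beta-2)\ge1/(8Nf)$. So (18) follows from $2^t\ge5(8N)^N$.

For an upper bound on the optimum, let $\gamma_l=e^{r_l}-1$. We have $\gamma_lF_{lj}s_j\le s_l$, so the product of the numbers $\gamma_lF_{lj}$ around any cycle of active indices is at most $1$. If at least two users on a tone have $\gamma_l\ge1$, the product of their $\gamma_l$ is therefore at most $f^{-N}$.

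A tone thus carries at most $N\ln(2/f)$, unless exactly one of its users has $\gamma_l\ge1$ and this user has $\gamma_l>f^{-N}$. In that case the tone carries at most $\frac12\ln(1/f)$ more, since $\gamma_l\le1/\nu$. By the cycle bound, two such tones cannot be adjacent. Hence the optimum is at most $(L+K_0/2)\ln(1/f)+L\ln2$.

For a lower bound, take a maximum independent set. On each of its tones, give power $1/L$ to a single user. On every other tone, give power $\sqrt f/L$ to each user. The former have $\gamma_l\ge1/(2L\nu)$ and the latter have $\gamma_l\ge1/(3Lf)$.

The optimum is therefore within $L\ln(3L)$ of $(2L+K_0)\,t\ln2$. Since $t\ln2>2L\ln(3L)+2$, an approximation within $1$ determines $K_0$. ∎

### C. Algorithm

We solve (15) with the following result [16, Section 4.3]. Let $\mathcal X$ be a compact convex set that contains a known ball and lies in a known ball. Suppose that, for rational $r$ and $\epsilon>0$, one can in polynomial time correctly assert one of two statements: $r$ is within distance $\epsilon$ of $\mathcal X$, or the $\epsilon$-ball around $r$ is not contained in $\mathcal X$. Then one can find in polynomial time a rational $\hat r$ within distance $\epsilon$ of $\mathcal X$ such that $w^T\hat r\ge w^Tr-\epsilon$ for every $r$ whose $\epsilon$-ball lies in $\mathcal X$.

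**Algorithm 1** (balanced loading)

1. Compute $C$ and verify the hypotheses of Theorem 1.
2. Choose a rational $\lambda$ with $2\mu\kappa^2\le e^\lambda\le4\mu\kappa^2$, or $\lambda=\infty$ if $\kappa=\infty$.
3. Apply the result above to $\mathcal R_\lambda$ with accuracy $\epsilon$, obtaining $\hat r$.
4. Choose rationals $\gamma_l\ge0$ with $\hat r_l-3\epsilon\le\ln(1+\gamma_l)\le\max(\hat r_l-2\epsilon,0)$.
5. Compute $s=(I-\operatorname{diag}(\gamma)A)^{-1}\mathbf 1$ and scale it to total power $P$.

We check the requirements of Step 3. Let $\eta=\min\{1/2,\,1/(2L\max A_{lj})\}$ and $R=\lceil\max_l\ln(1+1/A_{ll})\rceil$. Then
$$[0,\eta]^L\subseteq\mathcal R_\lambda\subseteq[0,R]^L.$$
A query $r$ outside $\mathcal K\cap[0,R]^L$ is rejected. Otherwise compute rationals $\gamma_l\ge0$ with $r_l-\epsilon/L\le\ln(1+\gamma_l)\le r_l$, and test whether $\rho(\operatorname{diag}(\gamma)A)<1$. This holds exactly when $I-\operatorname{diag}(\gamma)A$ has a nonnegative inverse, so the test takes polynomial time. If it holds, the positive part of $r-\epsilon\mathbf 1/L$ lies in $\mathcal R_\lambda$. If it fails, then $r+\epsilon\mathbf 1/L\notin\mathcal R$. In either case one of the two required statements is established.

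Let OPT be the optimal value, and let $\epsilon\le\eta/2$. Moving an optimizer of (15) a fraction $2\epsilon/\eta$ of the way to the center of $[0,\eta]^L$ gives a point whose $\epsilon$-ball lies in $\mathcal R_\lambda$. Hence $w^T\hat r\ge(1-2\epsilon/\eta)\mathrm{OPT}-\epsilon$.

Some $r^\circ\in\mathcal R$ satisfies $r^\circ\succeq\hat r-\epsilon\mathbf 1$. So in Step 4 we have $\gamma_l\le e^{-\epsilon}(e^{r_l^\circ}-1)$, and thus $\rho(\operatorname{diag}(\gamma)A)<1$. The vector $s$ of Step 5 is then positive and satisfies $s\succeq\operatorname{diag}(\gamma)As$. This gives $r_l(s)\ge\hat r_l-3\epsilon$.

The total loss is at most $\epsilon\,[1+(3+2R/\eta)\mathbf 1^Tw]$. An $\epsilon$ of polynomial bit length makes it smaller than $\varepsilon$, which completes the proof of part 1 of Theorem 1.

## V. Numerical Results

The numbers in this section are evaluations of (6) and (16), not simulations.

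Consider $N$ identical synchronous lines with equal weights, crosstalk $f<1$ and noise $v$, on any number of tones. Each diagonal block of $C_0$ is a positive multiple of $J-(1+(N-1)f)I$, and the last term of (17) is constant and positive. So $\beta=1+(N-1)f$ and $\kappa=1$ for every $P$. Table I compares the two ranges of $P/v$.

TABLE I: LARGEST ADMISSIBLE $P/v$ FOR IDENTICAL LINES

| $N$ | $f$ | Any condition implying convexity of $\mathcal R$ | Theorem 1 |
|---|---|---|---|
| 25 | $10^{-3}$ | below 60.1 dB | 158 dB |
| 50 | $10^{-3}$ | below 60.1 dB | 323 dB |
| 50 | $10^{-2}$ | below 40.1 dB | 90 dB |
| 100 | $10^{-2}$ | below 40.1 dB | 119 dB |

In this range the objective is not concave either. Take $K=1$ and give all power to one user. The derivative of $\Phi$ with respect to any other power is negative once $P/v>(1-2f)/f^2$. The objective then has $N$ strict local maxima with a single active user.

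Symmetry is not needed. Take 200 synchronous lines with equal weights, arbitrary crosstalk coefficients in $[10^{-5},2\cdot10^{-5}]$, and noise that varies by at most a factor 2 on each tone. Theorem 2 applies with $\kappa_0=2$ and $\alpha=0.008$. Condition (6) then holds for $P/\min v_l$ up to 247 dB, whereas (16) fails above 103.1 dB.

## VI. Conclusion

Nonnegativity of $C$ is the endpoint $\beta=1$ of a wider family of polynomial time optimality certificates. For sufficiently many comparable users, and under the power bound (6), the balanced part of the rate region is convex and contains a global optimum, even when the whole region is not convex. The admissible power is exponential in the number of users, and in the general model the leading constant of the exponent cannot be improved unless P = NP.

The new range requires $N>9\beta\mu\kappa^3$, so it adds nothing for fewer than ten users. We do not claim that the dependence on $\kappa$ and $\mu$ is optimal. Per-user power constraints are not treated here.

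## References

[1] P. Tsiaflakis, C. W. Tan, Y. Yi, M. Chiang, M. Moonen. Optimality certificate of dynamic spectrum management in multi-carrier interference channels. In *Proc. IEEE ISIT*, 2008.

[2] Z.-Q. Luo, S. Zhang. Dynamic spectrum management: Complexity and duality. *IEEE J. Sel. Topics Signal Process.*, 2(1), 2008.

[3] R. Cendrillon, W. Yu, M. Moonen, J. Verlinden, T. Bostoen. Optimal multiuser spectrum balancing for digital subscriber lines. *IEEE Trans. Commun.*, 54(5), 2006.

[4] W. Yu, R. Lui. Dual methods for nonconvex spectrum optimization of multicarrier systems. *IEEE Trans. Commun.*, 54(7), 2006.

[5] V. M. K. Chan, W. Yu. Multiuser spectrum optimization for discrete multitone systems with asynchronous crosstalk. *IEEE Trans. Signal Process.*, 55(11), 2007.

[6] J. Papandriopoulos, J. S. Evans. SCALE: A low-complexity distributed protocol for spectrum balancing in multiuser DSL networks. *IEEE Trans. Inf. Theory*, 55(8), 2009.

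[7] C. W. Tan, S. Friedland, S. H. Low. Nonnegative matrix inequalities and their application to nonconvex power control optimization. *SIAM J. Matrix Anal. Appl.*, 32(3), 2011.

[8] L. Zheng, C. W. Tan. Maximizing sum rates in cognitive radio networks: Convex relaxation and global optimization algorithms. *IEEE J. Sel. Areas Commun.*, 32(3), 2014.

[9] R. L. G. Cavalcante, T. Piotrowski, S. Stańczak. Cellular, cell-less, and everything in between: A unified framework for utility region analysis in wireless networks. arXiv:2507.23707, 2025.

[10] H. Kuroda, R. L. G. Cavalcante. Sum-rate maximization via convex optimization using subgradient projections onto nonlinear spectral radius constraint sets. arXiv:2602.21592, 2026.

[11] S. Hayashi, Z.-Q. Luo. Spectrum management for interference-limited multiuser communication systems. *IEEE Trans. Inf. Theory*, 55(3), 2009.

[12] S. R. Bhaskaran, S. V. Hanly, N. Badruddin, J. S. Evans. Maximizing the sum rate in symmetric networks of interfering links. *IEEE Trans. Inf. Theory*, 56(9), 2010.

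[13] H. Mahdavi-Doost, M. Ebrahimi, A. K. Khandani. Characterization of rate region in interference channels with constrained power. arXiv:cs/0701152, 2007.

[14] S. Friedland, S. Karlin. Some inequalities for the spectral radius of nonnegative matrices and applications. *Duke Math. J.*, 42(3), 1975.

[15] A. Makur, Y. Polyanskiy. Comparison of channels: Criteria for domination by a symmetric channel. *IEEE Trans. Inf. Theory*, 64(8), 2018.

[16] M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
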